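# Kernel Tails and the Trimming Penalty in Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the exact power of the trimming level in the uniform convergence rate of the local linear estimator. The data are geometrically absolutely regular with bounded conditional densities, the $d$ regressors have a smooth light-tailed density on $R^d$, the errors are sub-Gaussian, and the bandwidth is of order $n^{-1/(d+4)}$. Among kernels that decay like $|u|^{-\eta}$ with $\eta>d+2$, the power takes its smallest value $1/2$ exactly when $d+4\le\eta\le d+6$. For the normal kernel it is $(d+2)/4$. With polynomial tails and no trimming, the prediction error has the optimal rate throughout the model, again up to logarithms, exactly when $d+4\le \eta\le 2(d+1)^2$.

## 1 Introduction

This paper asks how the tail of the kernel affects the local linear estimator where the design density $f$ is small. We show that the tail can be too light as well as too heavy, and we locate both boundaries.

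Local linear regression goes back to Stone (1977), and Fan (1993) established its efficiency. Masry (1996) obtained uniform rates on compact sets for mixing data. With unbounded regressors it is usual, following Andrews (1995), to trim to a set such as $A_n=\{x: f(x)\ge\delta_n\}$ and to pay a negative power of $\delta_n$ in the rate.

Hansen (2004) allows kernels of unbounded support whose tail exponent satisfies $\eta>d+4$. He derives the penalty $\delta_n^{-2}$ for the Nadaraya-Watson estimator, and states the same penalty for the local linear estimator with the conditions and proof left open. The published version, Hansen (2008), has $\delta_n^{-1}$ for the first estimator and $\delta_n^{-2}$ for the second. These are upper bounds, and they do not say whether the difference is real.

Seifert and Gasser (1996) showed that the local linear estimator has infinite unconditional variance when the kernel has compact support. Hall and Marron (1997) showed that many kernels of unbounded support, including the normal, restore the classical mean squared error where the design density is positive; see also Cheng, Hall and Titterington (1997). Giné, Koltchinskii and Zinn (2004) gave sharp weighted uniform results over $R^d$ for density estimators. We know of no such result for the local linear estimator.

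Our main result describes the large errors of this estimator: their height, the volume they occupy, and the density levels at which they occur. It gives the exact trimming penalty for every $\eta>d+2$, and the exact range of $\eta$ for which the untrimmed estimator is rate optimal in each of a family of weighted $L^p$ norms. The difference between the two estimators is real precisely when $\eta>d+6$. Our assumptions on the data are stronger than Hansen's, and we do not determine powers of $\log n$.

The proof writes the weights of the nearby observations as an average over small subsets of them. This extends Jacobi's (1841) formula for least squares, and is a form of the determinantal representation of ridge regression in Dereziński, Liang and Mahoney (2020). We use it to show that every large error comes from a nearly degenerate cluster of observations, and then count the clusters. Dependence is handled by the coupling of Berbee (1979).

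Section 2 contains the basic results. Section 3 applies them to the trimming penalty, and Section 4 to estimation without trimming. All proofs are collected in the Appendix.

## 2 Basic Results

We observe $(X_i,Y_i)\in R^d\times R$ for $i=1,\dots,n$. Let $f$ be the density of $X_i$, and let $m(x)=E(Y_i\mid X_i=x)$ and $e_i=Y_i-m(X_i)$. The local linear estimator is $\tilde m(x)=\hat g_x(x)$, where $\hat g_x$ minimizes

$$\sum_{i=1}^n K\left(\frac{X_i-x}{h}\right)\left(Y_i-g(X_i)\right)^2 \tag{1}$$

over affine functions $g$. Minimizing over constants gives the Nadaraya-Watson estimator $\hat m(x)$. The bandwidth is

$$h=c_hn^{-\gamma},\qquad c_h>0,\quad 0<\gamma<1/d. \tag{2}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Assumption 1** *Either $K$ is Lipschitz, $K(-u)=K(u)$, and for some $d+2<\eta<\infty$*

$$c(1+|u|)^{-\eta}\le K(u)\le C(1+|u|)^{-\eta}, \tag{3}$$

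*or $K(u)=\exp(-|u|^2/2)$. In the second case we set $\eta=\infty$ and $h^\eta=0$.*

The multivariate Student density with $k>2$ degrees of freedom satisfies (3) with $\eta=d+k$. When $d\ge2$, products of univariate kernels with polynomial tails are not covered.

**Assumption 2** *(a) $\{X_i,Y_i\}$ is strictly stationary and absolutely regular, with coefficients $\beta_j\le Ce^{-cj}$. The conditional density of $X_i$ given $X_{i-1},X_{i-2},\dots$ is bounded by a constant.*

*(b) $f$ is positive and continuously differentiable, and for some $\theta>0$ and $\kappa\ge0$*

$$f(x)\le C\exp(-|x|^\theta),\qquad |\nabla\log f(x)|\le C(1+|x|)^\kappa. \tag{4}$$

*(c) $m$ has bounded second derivatives. The conditional density of $e_i$ given $X_i$ is at most $C\exp(-ce^2)$ at each $e\in R$.*

Condition (4) holds for normal and logistic designs and for finite normal mixtures. The errors may be heteroskedastic and serially dependent. One example is a stationary Gaussian first-order vector autoregression with nonsingular innovation variance, with $Y_i$ a coordinate of $X_{i+1}$.

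Let $L=\log n$. We write $U_n\lesssim V_n$ if, for some $C$, $U_n\le L^CV_n$ with probability tending to one. We write $U_n\approx V_n$ if also $V_n\lesssim U_n$. Put

$$\Delta(x)=|\tilde m(x)-m(x)|,\qquad D_n=\{x:|x|\le L^{2/\theta}\}.$$

Outside $D_n$ the density is smaller than every power of $n$.

Where the smoothing window holds many observations, the two estimators obey the same bound.

**Theorem 1** *Under Assumptions 1 and 2, uniformly over all $x$ with $nh^df(x)\ge L^5$,*

$$\Delta(x)+|\hat m(x)-m(x)|\lesssim h^2+\min\left\{1,\frac{h^{\eta-d}}{f(x)}\right\}+\left(nh^df(x)\right)^{-1/2}. \tag{5}$$

The middle term is the influence of the center of the sample, which reaches $x$ through the tail of the kernel. It favors a light tail.

In the rest of $D_n$ the Nadaraya-Watson error is $\lesssim1$, since $\hat m$ is an average of the $Y_i$. The local linear error can be a power of $n$. To describe it for $\eta<\infty$, define

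$$\nu=\frac{\eta-2}{2},\qquad \chi=\min\{\nu+d(d+1),\ d(\nu+2)\},\qquad Q=\min\left\{\frac{n^{-1/(2\nu)}}{h},\ h^{-d/\chi}\right\}, \tag{6}$$

and let $E(u)=\{x\in D_n:\Delta(x)\ge u^\nu\}$. The following is our main result.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $\eta<\infty$. There is $C$ such that, uniformly over all $u\ge L^C$ for which $E(u)$ is not empty,*

$$u\lesssim Q,\qquad \operatorname{vol}E(u)\lesssim u^{-\chi},\qquad \sup_{x\in E(u)}f(x)\lesssim\frac1{nh^du^d}. \tag{7}$$

*(b) Let $\eta<\infty$, and let $u=u_n$ be nonrandom with $n^c\le u\le Q$ for some $c>0$. With probability tending to one there is a subset of $D_n$ of volume $\gtrsim u^{-\chi}$ on which $\Delta\gtrsim u^\nu$ and $f$ is within a factor two of $1/(Lnh^du^d)$.*

*(c) Let $\eta=\infty$. Then $\sup_{D_n}\Delta\lesssim h^{-d}$. With probability tending to one there is a point at which $\Delta\gtrsim h^{-d}$ and $f\approx1/(nh^d)$.*

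The two entries of $\chi$ correspond to two kinds of cluster. When $\eta>2d+2$, the dominant errors come from $d+1$ observations that nearly lie in a hyperplane. When $\eta<2d+2$, they come from two observations that nearly coincide.

The two entries of $Q$ are two limits on the height of these errors. The first arises because the center of the sample acts as a ridge penalty on the local slope, and it favors a heavy tail. The second is the point beyond which the required clusters are too rare to occur.

Theorem 2 gives the exact uniform rate when too little is trimmed. Let $\eta<\infty$ and $\delta_n\ge n^{-C}$, and suppose that $U=\min\{Q,(nh^d\delta_n)^{-1/d}\}\ge n^c$. Part (a), and part (b) with $u=U/L^2$, yield

$$\sup_{x\in A_n}\Delta(x)\approx U^{\nu}. \tag{8}$$

## 3 The Trimming Penalty

From now on we use the usual order of bandwidth.

**Assumption 3** *In (2), $\gamma=1/(d+4)$.*

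Let $r_n=n^{-2/(d+4)}$. Up to logarithms, this is the optimal rate for twice differentiable regression functions (Stone, 1982). Call an exponent $a\ge0$ *valid* for $\tilde m$ if

$$\sup_{x\in A_n}|\tilde m(x)-m(x)|\lesssim\delta_n^{-a}r_n \tag{9}$$

for every positive sequence $\delta_n$ and every process satisfying Assumption 2. Define validity for $\hat m$ in the same way. For $d+6<\eta<\infty$, $Q$ is of exact order $h^{-\omega}$, where

$$\omega=\min\left\{\frac{\eta-d-6}{\eta-2},\ \frac d\chi\right\}.$$

**Theorem 3** *Under Assumptions 1 and 3, $a$ is valid for $\hat m$ if and only if $a\ge\max\{1/2,\ 2/(\eta-d)\}$. It is valid for $\tilde m$ if and only if $a\ge a^*$, where*

$$a^*=\begin{cases}2/(\eta-d), & d+2<\eta<d+4,\\ 1/2, & d+4\le\eta\le d+6,\\ (2+\nu\omega)/(4+d\omega), & d+6<\eta<\infty,\\ (d+2)/4, & \eta=\infty.\end{cases} \tag{10}$$

*For $a\ge a^*$, every process satisfying Assumption 2 has $\sup_{x\in R^d}f(x)^a\Delta(x)\lesssim r_n$. If $\eta>d+6$ and $a<a^*$, there is a sequence $\delta_n$ for which (9) fails by a power of $n$ for every such process.*

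Since $\nu>d/2$, we have $a^*>1/2$ whenever $\eta>d+6$. So in every dimension, the Student kernels covered by Assumption 1 that attain the exponent $1/2$ are those with between four and six degrees of freedom.

Theorem 3 also settles, within our model and up to logarithms, the statement left open as Theorem 5 of Hansen (2004). Solving $a^*\le2$ shows that the penalty $\delta_n^{-2}$ is valid if and only if

$$d\le6,\qquad\text{or}\qquad d\ge7\ \text{ and }\ \eta\le2+\frac{4d(4d+3)}{d-6}.$$

For the normal kernel, $\delta_n^{-2}$ is valid exactly when $d\le6$, and $\delta_n^{-1}$ exactly when $d\le2$.

The sequences $\delta_n$ that force $a^*>1/2$ are ones at which the estimator is not uniformly consistent on $A_n$. They matter when the error is weighted by the density and the whole sample space is kept. If $\eta\ge d+4$ and $nh^d\delta_n\ge L^5$, Theorem 1 gives both estimators the penalty $\delta_n^{-1/2}$.

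## 4 Estimation without Trimming

Consider the loss $\|f^{1/2}\Delta\|_p$, where the norm is taken with respect to Lebesgue measure on $R^d$. For $p=2$ its square is the excess mean squared error in predicting an independent observation. For $p=\infty$ it is the weighted uniform error of Theorem 3. Define

$$\eta_p=\max\left\{d+6,\ \ 2+\min\left[\frac{d(p+2d+2)}{p-1},\ \frac{d(p+4)}{(p-d)_+}\right]\right\}. \tag{11}$$

A ratio with zero denominator is infinite, and both ratios equal $d$ when $p=\infty$.

**Theorem 4** *Suppose that Assumptions 1 and 3 hold with $\eta<\infty$, and let $1\le p\le\infty$. Then*

$$\|f^{1/2}\Delta\|_p\lesssim r_n \tag{12}$$

*for every process satisfying Assumption 2 if and only if $d+4\le\eta\le\eta_p$. If $\eta>\eta_p$, then for every such process*

$$\|f^{1/2}\Delta\|_p\approx r_n\,h^{-\omega(\nu-d/2-\chi/p)}, \tag{13}$$

*and the last factor grows as a positive power of $n$.*

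In particular $\eta_1=\infty$, $\eta_2=2(d+1)^2$ and $\eta_\infty=d+6$. With one regressor, the range for the prediction error corresponds to Student kernels with between four and seven degrees of freedom. Hansen's condition $\eta>d+4$ therefore identifies the lower boundary correctly, but for every $p>1$ an upper bound on $\eta$ is needed too.

## 5 Appendix

**Preliminaries.** A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Let $P$ be the law of $X_i$, and let $B(x,t)$ be the closed ball of radius $t$ about $x$. For given $x$ put

$$v_i=X_i-x,\qquad w_i=K(v_i/h),\qquad z_i=(1,v_i')',\qquad M=\sum_iw_iz_iz_i',\qquad \iota=(1,0,\dots,0)'.$$

Then $\tilde m(x)=\sum_i\ell_iY_i$ with $\ell_i=w_iz_i'M^{-1}\iota$, and $\sum_i\ell_i^2/w_i=\iota'M^{-1}\iota$.

By (4) there is $s=L^{-C}$ such that

$$\tfrac12\le f(y)/f(x)\le2\qquad\text{for }x\in D_n,\ |y-x|\le5s. \tag{14}$$

Also by (4), each level in $[n^{-1},n^{-c}]$ equals $f(x_0)$ for some $x_0$ with $B(x_0,5s)\subset D_n$. Except with negligible probability, all $X_i$ lie in $D_n$ and all $|e_i|\le L$, so that $\max_i|Y_i|\lesssim1$.

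*Counts in balls.* Split the sample into $b=\lceil L^2\rceil$ subsequences, each with spacing $b$. By Berbee's lemma, each coincides with an independent sequence having the same marginals, except with probability at most $n\beta_b$, which is negligible.

For $k\le n$ independent observations, the relative Vapnik-Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) show that, with probability at least $1-n^{-2}$, every ball $B$ holds between $kP(B)/2-CL$ and $2kP(B)+CL$ of them. Hence, with probability tending to one, for all balls $B$,

$$nP(B)/2-CL^3\le\#\{i:X_i\in B\}\le2nP(B)+CL^3. \tag{15}$$

*Counts of tuples.* Fix $j$, and let $F\subset\{f\le\phi\}^j$ be measurable. Let $N(F)$ be the number of ordered $j$-tuples of distinct indices with $(X_{i_1},\dots,X_{i_j})\in F$. Up to a negligible term,

$$EN(F)\le C(n\phi+L^2)^j\operatorname{vol}F. \tag{16}$$

To see this, sort the indices and cut them into groups at every gap of length at least $b$. The groups are independent up to total variation $j\beta_b$. By Assumption 2(a), each group has joint density at most $C\phi$ on the relevant set. There are at most $Cn^gb^{j-g}$ tuples with $g$ groups, and (16) follows.

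Call a tuple *separated* if $g=j$. The same argument shows that the other tuples contribute at most $CL^2(n\phi+L^2)^{j-1}\operatorname{vol}F$, plus a negligible term.

*Heights.* For an index set $T$ with $2\le|T|\le d+1$ and $l\in T$, the *height* $t_l$ is the distance from $X_l$ to the affine hull of the other points of $T$. By (16) with $\phi=\sup f$, with probability tending to one,

$$t_l\ge n^{-d-2}\qquad\text{for all such }T\text{ and }l. \tag{17}$$

We work on the events above from now on. Let $b_l$ be the barycentric coordinate of the vertex $X_l$, extended to $R^d$ by orthogonal projection onto the affine hull of the points of $T$. Then $|\nabla b_l|=1/t_l$.

*Dense and sparse points.* For $x\in D_n$ define $R(x)$ by $nP(B(x,R(x)))=L^4$. Then $R(x)\le|x|+1\lesssim1$. Call $x$ *dense* if $R(x)\le h$, and *sparse* otherwise. For sparse $x$,

$$f(y)\lesssim\frac1{nR(x)^d}\qquad\text{for }y\in D_n\cap B(x,R(x)+Lh). \tag{18}$$

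Indeed, $B(x,R(x))$ contains a ball of radius $\min\{R(x),s\}\approx R(x)$ that lies within $3s$ of $y$, and (14) applies to this ball.

We say that a sparse $x$ has *scale* $R$, a power of two, if $R/2<R(x)\le R$. There are $O(L)$ scales. Let $G_R=\{y\in D_n:f(y)\le L^C/(nR^d)\}$, with $C$ so large that $G_R$ contains the points $y$ in (18) whenever $x$ has scale $R$. By (16), up to a negligible term,

$$EN(F)\lesssim R^{-dj}\operatorname{vol}F\qquad\text{for }F\subset G_R^j. \tag{19}$$

*Jacobi's formula.* For $|T|=d+1$, let $I_T$ be the affine function that interpolates the observations in $T$. Cramer's rule and the Cauchy-Binet formula give

$$\tilde m(x)=\sum_{|T|=d+1}p_TI_T(x),\qquad p_T=\frac{\det\left(\sum_{i\in T}w_iz_iz_i'\right)}{\det M}. \tag{20}$$

Here $\sum_Tp_T=1$ and $\sum_{T\ni i}p_T=w_iz_i'M^{-1}z_i$. By (17), $|I_T(x)|\le n^C(1+|x|)$. So both estimators have error at most $n^C(1+|x|)^2$ on $R^d$. By (4), the complement of $D_n$ contributes a negligible amount to every $L^p$ norm of the error weighted by $f^a$, for any $a>0$.

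**Lemma 1** *The following hold uniformly over $x\in D_n$ and affine $g$.*

*(a) If $x$ is dense, put $\lambda=nh^df(x)$, $W_0=\lambda+nh^\eta$ and $W_2=h^2\lambda+nh^\eta$. Then*

$$\sum_iw_ig(X_i)^2\gtrsim W_0\,g(x)^2+W_2|\nabla g|^2 .$$

*(b) If $x$ is sparse and $\eta<\infty$, put $W_0=h^\eta(R(x)^{-\eta}+n)$ and $W_2=h^\eta(R(x)^{-2\nu}+n)$. Then*

$$\sum_{|v_i|>R(x)}w_ig(X_i)^2\approx W_0\,g(x)^2+W_2|\nabla g|^2 .$$

**Proof.** In any ball $B(y,t)$, place $d+1$ disjoint balls of radius $ct$ around the vertices of a regular simplex. For small $c$, any choice of one point from each makes the sum of $g^2$ at least $c(g(y)^2+t^2|\nabla g|^2)$. If each small ball holds $k$ observations, this bound is multiplied by $k$.

Apply this first to $B(0,1)$, where $w_i\gtrsim h^\eta$. By (15) we may take $k\ge cn$, even after removing the $O(L^4)$ observations in $B(x,R(x))$. Since $|x|\lesssim1$, this gives the terms $nh^\eta$ in both lower bounds.

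For the other terms in (a), use $B(x,h)$. Here $\lambda\ge cL^4$, so $k\ge c\lambda$.

For the other terms in (b), suppose that $R(x)\le s$, since otherwise they are $\lesssim nh^\eta$. Use $B(y,R(x))$ with $|y-x|=3R(x)$. Here $k\ge1$ by (14) and (15), and $w_i\ge c(h/R(x))^\eta$.

For the upper bound in (b), it suffices to bound the sums of $w_i$ and of $w_i|v_i|^2$. Observations with $|v_i|>s$ contribute $\lesssim nh^\eta$. For $R(x)\le t\le s$, the ball $B(x,t)$ holds $\lesssim(t/R(x))^d$ observations. Summing over dyadic shells and using $\eta>d+2$ gives the result. ■

**Proof of Theorem 1.** The points in the theorem are dense for large $n$. We prove (5) at all dense points. Put

$$S_0=\sum w_i,\qquad S_1=\sum w_iv_i,\qquad S_2=\sum w_iv_iv_i',$$

$$T_0=\sum w_i(Y_i-m(x)),\qquad T_1=\sum w_iv_i(Y_i-m(x)).$$

Then $\hat m(x)-m(x)=T_0/S_0$ and

$$\tilde m(x)-m(x)=(\iota'M^{-1}\iota)\left(T_0-S_1'S_2^{-1}T_1\right).$$

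By Lemma 1(a), $1/S_0\le\iota'M^{-1}\iota\lesssim1/W_0$ and $\|S_2^{-1}\|\lesssim1/W_2$.

Split each expectation at $|v_i|=s$. The outer part of $nEw_i(1+|v_i|)^3$ is $\lesssim nh^\eta$, or negligible for the normal kernel. On the inner part use (14) and $\eta>d+2$. This gives $nEw_i\lesssim W_0$ and $nEw_i|v_i|^2\lesssim W_2$.

For $|v|\le s$ we have $|f(x+v)-f(x)|\lesssim f(x)|v|$, so the symmetry of $K$ gives $|ES_1|\lesssim W_2$. Further, $|\nabla m(x)|\lesssim1$ and $|m(X_i)-m(x)-\nabla m(x)'v_i|\le C|v_i|^2$. Hence $|ET_0|+|ET_1|\lesssim W_2$.

Restrict each summand to $\{X_i\in D_n,|e_i|\le L\}$, which changes the means negligibly. The summands of $T_0$ are then $\lesssim1$, with second moments totalling $\lesssim W_0$. Those of $S_1$ and $T_1$ are $\lesssim h\le W_2^{1/2}$, with second moments totalling $\lesssim W_2$. Apply Bernstein's inequality to each of the $b$ coupled subsequences, on a grid in $D_n$ of mesh $n^{-C}$. The Lipschitz condition on $K$ extends the bounds from the grid. Uniformly over dense $x$ we obtain

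$$|T_0|\lesssim W_2+W_0^{1/2},\qquad |S_1|+|T_1|\lesssim W_2+W_2^{1/2}.$$

Both errors are therefore $\lesssim W_2/W_0+W_0^{-1/2}$, which implies (5). ■

**Proof of Theorem 2(a).** For a scale $R$ and $0<\rho\le1$, put $r=\rho R$. An *$(R,\rho)$-cluster* is an ordered tuple $y_1,\dots,y_j$ of distinct design points in $G_R$, with $2\le j\le d+1$, such that $|y_l-y_2|\le2R$ for all $l$ and

$$y_1=y_2+\sum_{l=3}^j\alpha_l(y_l-y_2)+\xi,\qquad|\xi|\le\rho^\nu r,\qquad|\alpha_l|\le\min\left\{1,\left(\frac r{|y_l-y_2|}\right)^{\nu+1}\right\}, \tag{21}$$

where $\xi$ is orthogonal to $y_l-y_2$ for all $l\ge3$. We call $y_2$ its *anchor*.

We show two things. First, for $\rho\ge n^{-C}$,

$$E\,\#\{(R,\rho)\text{-clusters}\}\lesssim r^{-d}\rho^\chi. \tag{22}$$

Second, there are constants $C_1\le C$ with the following property. If $u\ge L^C$, $\rho=L^{C_1}/u$, and $x\in E(u)$ is sparse of scale $R$, then

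$$x\text{ is within }r\text{ of the anchor of an }(R,\rho)\text{-cluster},\qquad r\ge h,\qquad u\lesssim\frac{\min\{R,\ n^{-1/(2\nu)}\}}{h}. \tag{23}$$

These imply (7). It is enough to treat dyadic $u\le n^C$, so there are $O(L^2)$ pairs $(R,u)$. By Markov's inequality, with probability tending to one all the cluster counts are at most $L^3$ times their means. For large $C$ every point of $E(u)$ is sparse, because $\Delta\lesssim1$ at dense points. Thus

$$\operatorname{vol}E(u)\lesssim\sum_Rr^d\cdot r^{-d}\rho^\chi\lesssim u^{-\chi}.$$

If $E(u)$ is not empty, some count with $r\ge h$ is at least one, so $1\lesssim h^{-d}u^{-\chi}$. With (23) this gives $u\lesssim Q$. Finally, $R\gtrsim uh$ and (18) give the bound on $f$.

*Proof of (22):* Given $y_2,\dots,y_j$, the set of $y_1$ that satisfy (21) has volume at most

$$C(\rho^\nu r)^{d+2-j}\prod_{l=3}^j|y_l-y_2|\min\left\{1,(r/|y_l-y_2|)^{\nu+1}\right\}.$$

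Also

$$\int_{|v|\le2R}|v|\min\{1,(r/|v|)^{\nu+1}\}\,dv\lesssim R^{d+1}\rho^{1+\min(d,\nu)}.$$

Since $\operatorname{vol}D_n\lesssim1$, the set of configurations has volume

$$\lesssim R^{d(j-1)}\rho^{\,d+\nu(d+2-j)+(j-2)\min(d,\nu)}.$$

The exponent of $\rho$ is at least $d+\nu+(d-1)\min(d,\nu)=\chi-d$. By (19) the expected count is $\lesssim R^{-d}\rho^{\chi-d}=r^{-d}\rho^\chi$.

*Proof of (23):* Let $\mathcal N=\{i:|v_i|\le R(x)\}$, which has $O(L^4)$ elements, and let $M_0=\sum_{i\notin\mathcal N}w_iz_iz_i'$. By Lemma 1(b), $M_0\approx\operatorname{diag}(W_0,W_2I)$ as a quadratic form. By the Cauchy-Schwarz inequality,

$$\Big|\sum_{i\notin\mathcal N}\ell_iY_i\Big|^2\le(\iota'M^{-1}\iota)\sum_{i\notin\mathcal N}w_iY_i^2\lesssim1. \tag{24}$$

To treat the other weights, let $H$ be the matrix with columns $w_i^{1/2}M_0^{-1/2}z_i$ for $i\in\mathcal N$, and let $H_T$ consist of the columns in $T$. Then

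$$(\ell_iw_i^{-1/2})_{i\in\mathcal N}=(I+H'H)^{-1}H'M_0^{-1/2}\iota .$$

The identity $\det(I+H'H)=\sum_{|T|\le d+1}\det(H_T'H_T)$ holds for all matrices $H$ of this size. Differentiating it with respect to $H$ gives

$$H(I+H'H)^{-1}=\sum_T\pi_T\,H_T(H_T'H_T)^{-1},\qquad\pi_T=\frac{\det(H_T'H_T)}{\det(I+H'H)},$$

where each matrix on the right is padded with zero columns. Therefore

$$(\ell_i)_{i\in\mathcal N}=\sum_{T\subset\mathcal N,\ |T|\le d+1}\pi_T\,\ell^T,\qquad\sum_T\pi_T=1. \tag{25}$$

Here $\ell^T$ is supported on $T$ and minimizes $\zeta'M_0^{-1}\zeta$, where $\zeta=\iota-\sum_{i\in T}\ell_i^Tz_i$.

For nonempty $T$ put $\sigma_l=\max\{h,|v_l|\}$ and $\sigma=\min_{l\in T}\sigma_l$. Putting unit weight on the point of $T$ nearest to $x$ shows that the minimum is $\lesssim\sigma^2/W_2$. Since $W_0\sigma^2\lesssim W_2$, it follows that

$$\Big|\sum_i\ell_i^T\Big|\lesssim1,\qquad\Big|\sum_i\ell_i^Tv_i\Big|\lesssim\sigma.$$

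If $|T|=1$, this bounds the single weight. If $|T|\ge2$, then $|b_l(x)|\le1+\sigma/t_l$, and so

$$|\ell_l^T|=\Big|b_l(x)\sum_i\ell_i^T+\nabla b_l'\sum_i\ell_i^Tv_i\Big|\lesssim1+\sigma/t_l. \tag{26}$$

Next, $\pi_T\le\pi_T/\pi_{T\setminus l}$. This ratio is the squared distance from column $l$ of $H_T$ to the span of its other columns. Some affine combination of the other $z_i$ differs from $z_l$ by a vector $(0,\xi')'$ with $|\xi|=t_l$. Hence $\pi_T\lesssim w_lt_l^2/W_2$. With $\bar R=\min\{R,n^{-1/(2\nu)}\}$, this gives

$$\pi_T\le\pi_T^{1/2}\lesssim t_l\,\bar R^{\nu}\sigma_l^{-\nu-1}\qquad\text{for every }l\in T. \tag{27}$$

Now let $x\in E(u)$, with $u\ge L^C$ and $C$ large. The number of sets in (25) is $\lesssim1$. By (24)-(26), one of them has $j\ge2$ elements and satisfies

$$u^\nu\lesssim\pi_T\,\sigma/t_1,$$

where its points are labelled $y_1,\dots,y_j$ so that $t_1\le\dots\le t_j$. Using first $\pi_T\le1$ and then (27),

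$$t_1\lesssim\sigma u^{-\nu},\qquad\frac{t_1}{t_l}\lesssim\frac{\sigma(\bar R/u)^\nu}{\sigma_l^{\nu+1}}. \tag{28}$$

The gradients of the $b_l$ sum to zero, so $t_2\le d\,t_1$. Taking $l=2$ in (28) and using $\sigma\le\sigma_2$ gives

$$h\le\sigma\le\sigma_2\lesssim\bar R/u.$$

This is the last claim in (23). For $C_1$ large and $r=L^{C_1}R/u$, it also gives $\sigma_2\le r/2$, and (28) yields

$$t_1\le\rho^\nu r,\qquad t_1/t_l\le\left(r/(2\sigma_l)\right)^{\nu+1}.$$

Let $y_1-\xi$ be the orthogonal projection of $y_1$ onto the affine hull of $y_2,\dots,y_j$. Then $|\xi|=t_1$, and the coefficient $\alpha_l=b_l(y_1-\xi)$ satisfies $|\alpha_l|\le t_1/t_l\le1$. If $|y_l-y_2|>r$, then $2\sigma_l\ge|y_l-y_2|$. So (21) holds, and $|x-y_2|\le r$. This proves (23). ■

**Proof of Theorem 2(b) and (c).** We first construct the clusters for both lower bounds. Let $j\in\{2,d+1\}$, with $j=d+1$ for the normal kernel. Let $Lh\le R\le n^{-c}$ and $\varepsilon\le n^{-c}$. Choose $x_0$ with $f(x_0)=\phi=1/(LnR^d)$, and fix orthonormal vectors $o_2,\dots,o_{j-1}$.

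Call a separated tuple $(i_1,\dots,i_j)$ *flat* if the following hold, with $c_0$ and $c_1$ small constants.

1. $X_{i_1}\in B(x_0,s)$, and $X_{i_l}\in B(X_{i_1}+ho_l,c_0h)$ for $1<l<j$.
2. $X_{i_j}\in B(X_{i_1},2h)$ and $\varepsilon h\le|X_{i_j}-y|\le2\varepsilon h$, where $y$ is the projection of $X_{i_j}$ onto the affine hull of the first $j-1$ points.
3. $|Y_{i_j}-I(y)|\ge c_1$, where $I$ is the affine interpolant of the first $j-1$ observations on that hull.

Call it *isolated* if $B(X_{i_1},2R)$ holds no other design point.

Let $\mu$ be $n^j$ times the probability of conditions 1-3 for independent observations. By Assumption 2(c), condition 3 then has conditional probability at least $1/2$ given the design points. So $\mu$ is of exact order

$$(n\phi)^js^dh^{d(j-1)}\varepsilon^{d+2-j}\approx h^{-d}(h/R)^{dj}\varepsilon^{d+2-j}. \tag{29}$$

Suppose that $\mu\to\infty$, and let $Z$ count the isolated flat tuples. The expected number of flat tuples is $(1+o(1))\mu$. By (16) with $j+1$ points, the expected number that are not isolated is $O(\mu n\phi R^d)=O(\mu/L)$. Hence $EZ=(1+o(1))\mu$.

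Two isolated flat tuples have index sets that are equal or disjoint. Equal sets contribute $O(\mu)$ to $EZ^2$. Disjoint sets whose union is separated contribute at most $(1+o(1))\mu^2$. The remaining pairs contribute $O(\mu^2L^2/(n\phi))=o(\mu^2)$. By Chebyshev's inequality, $Z\ge\mu/2$ with probability tending to one.

Fix an isolated flat tuple with index set $T$, and let $x\in B(X_{i_1},h)$. Then $w_i\ge c$ for $i\in T$, and $|v_i|\ge R$ for $i\notin T$. Summing over shells as in Lemma 1,

$$\sum_{i\notin T}w_i|v_i/h|^2\lesssim\tau^2,\qquad\tau^2=(h/R)^{2\nu}+nh^{2\nu}.$$

For the normal kernel the inequality holds with a negligible $\tau$. Suppose that

$$\varepsilon\ge L^C\tau\quad\text{with }C\text{ large}. \tag{30}$$

There is an affine $g$ that interpolates the observations in $T$ and has $|\nabla g|\lesssim1/(\varepsilon h)$. For $i\notin T$ it satisfies $|Y_i-g(X_i)|\lesssim|v_i|/(\varepsilon h)$. Comparing $\hat g_x$ with $g$ in (1) gives

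$$\sum_iw_i\left(Y_i-\hat g_x(X_i)\right)^2\lesssim\tau^2/\varepsilon^2. \tag{31}$$

By (30), the residuals on $T$ tend to zero uniformly. The point $y$ has bounded barycentric coordinates with respect to the first $j-1$ points. So condition 3 gives

$$|o'\nabla\hat g_x|\ge\frac{c_1}{4\varepsilon h},\qquad o=\frac{X_{i_j}-y}{|X_{i_j}-y|}.$$

We also have $|\nabla\hat g_x|\lesssim1/(\varepsilon h)$. For $j=d+1$ this holds because $\hat g_x$ is $\lesssim1$ in absolute value at the vertices of a simplex whose heights are all at least $c\varepsilon h$. For $j=2$ and $\eta<\infty$, note that $x$ is sparse with $2R<R(x)\lesssim R$. Lemma 1(b) and (31) then give

$$h^2\tau^2|\nabla\hat g_x|^2\lesssim\sum_{i\notin T}w_i\hat g_x(X_i)^2\lesssim\tau^2/\varepsilon^2.$$

Now $\tilde m(x)=\hat g_x(X_{i_1})+\nabla\hat g_x'(x-X_{i_1})$, while $|\hat g_x(X_{i_1})|+|m(x)|\lesssim1$. The two gradient bounds show that $\Delta\ge c/\varepsilon$ on a ball of radius $h/L^C$ about $X_{i_1}+ho/2$. Different index sets give disjoint balls. Hence

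$$\Delta\ge c/\varepsilon\ \text{ and }\ \phi/2\le f\le2\phi\quad\text{on a subset of }D_n\text{ of volume}\gtrsim\mu h^d. \tag{32}$$

*Proof of (b):* Take $R=uh$ and $\varepsilon=L^Cu^{-\nu}$. Take $j=d+1$ if $\nu\ge d$ and $j=2$ otherwise, so that $dj+\nu(d+2-j)=\chi$. The bound $u\le n^{-1/(2\nu)}/h$ gives $R\le n^{-1/(2\nu)}$ and $\tau^2\le2u^{-2\nu}$, so (30) holds for large $C$. By (29), $\mu\approx h^{-d}u^{-\chi}$. The bound $u\le h^{-d/\chi}$ gives $\mu\to\infty$ for large $C$. Now (32) is the claim.

*Proof of (c):* For the lower bound take $R=Lh$ and $\varepsilon=L^Ch^d$. Then $\mu\to\infty$ for large $C$, and (32) applies.

For the upper bound, let $x$ be sparse of scale $R$. Any $d+1$ design points in $B(x,R(x))$, together with (17), show that the smallest eigenvalue of $M$ is at least $n^{-C}\exp(-R(x)^2/(2h^2))$. If $|v_i|>R(x)+Lh$, it follows that $\sum_{T\ni i}p_T\le n^Ce^{-L^2/2}$. The sets containing such an index contribute negligibly to (20).

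Every other set $T$ has its points in $G_R$ and diameter at most $4LR$. It satisfies $|I_T(x)|\lesssim R/t$, where $t$ is its smallest height. By (19), the expected number of sets in $G_R$ with diameter at most $4LR$ and a height below $t$ is $\lesssim R^{-d-1}t$. So with probability tending to one, no scale has such a set with a height below $R^{d+1}/L^C$. Hence $\Delta(x)\lesssim R^{-d}\le h^{-d}$. At dense points $\Delta\lesssim1$. ■

**Proof of Theorem 3.** Under Assumption 3, $r_n$ is of order $h^2$ and $1/(nh^d)$ is of order $h^4$.

*Sufficiency.* Let $a\ge\max\{1/2,2/(\eta-d)\}$. It is enough to show that $f^a$ times the error is $\lesssim h^2$ on $D_n$. On the set covered by Theorem 1 this follows from (5), since

$$f^a\min\{1,h^{\eta-d}/f\}\le Ch^{(\eta-d)\min(a,1)}\le Ch^2.$$

Elsewhere $f\lesssim h^4$, so points with error $\lesssim1$ contribute $\lesssim h^2$. This completes the argument for $\hat m$. It also does so for $\tilde m$ when $\eta\le d+6$, because $Q$ is then bounded and (7) gives $\sup_{D_n}\Delta\lesssim1$.

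If $d+6<\eta<\infty$, then by (7) the remaining points contribute

$$\lesssim\max_{1\le u\le Q}h^{4a}u^{\nu-ad}\lesssim h^{4a}+h^{4a-\omega(\nu-ad)}.$$

The last exponent is at least 2 exactly when $a\ge a^*$. If $\eta=\infty$, Theorem 2(c) gives the bound $h^{4a-d}$, and $4a-d\ge2$ exactly when $a\ge a^*$.

*Necessity for $\tilde m$ when $\eta>d+6$.* For $\eta<\infty$, Theorem 2(b) with $u=Q$ gives a nonrandom $\delta_n\approx h^4Q^{-d}$ with $\sup_{A_n}\Delta\gtrsim Q^\nu$. For $\eta=\infty$, Theorem 2(c) gives $\delta_n\approx h^4$ with $\sup_{A_n}\Delta\gtrsim h^{-d}$. In both cases (9) fails by a power of $n$ when $a<a^*$.

For the remaining cases one process suffices. Take independent observations with $X_i\sim N(0,I)$, $m(x)=|x|^2$, and standard normal errors independent of the design.

*Necessity of $a\ge1/2$ when $\eta\ge d+4$.* Let $f(x_0)=h^4$. Using the design alone, choose an observation $X_i\in B(x_0,s)$, which exists by (15). At $x=X_i$, the coefficient of $e_i$ in either estimator is at least $K(0)/S_0$. By (15) and summation over shells, $S_0\lesssim1+nh^\eta\lesssim1$. Conditioning on the design and the other errors shows that the error at $X_i$ is $\gtrsim1$. With $\delta_n=h^4/2$, validity requires $h^{2-4a}\gtrsim1$, that is, $a\ge1/2$.

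*Necessity of $a\ge2/(\eta-d)$ when $\eta<d+4$.* Let $f(x_0)=h^{\eta-d}/L^{C_2}$ with $C_2$ large. We show that, with probability tending to one,

$$\text{both estimators have error at least one throughout }B(x_0,s). \tag{33}$$

On this ball $|x|$ is of exact order $L^{1/2}$. Let $g$ be the fitted affine or constant function at $x$. Least squares is a projection, so $\sum w_ig(X_i)^2\le\sum w_iY_i^2$. As in Lemma 1, the observations in $B(0,1)$ make the left side at least

$$c\,nh^\eta|x|^{-\eta}\left(g(0)^2+|\nabla g|^2\right).$$

We split the right side into three parts.

- Observations with $|X_i|\le|x|/2$ contribute at most $Ch^\eta|x|^{-\eta}\sum Y_i^2\le Cnh^\eta|x|^{-\eta}$.
- Those with $|v_i|\le s$ contribute $\lesssim nh^df(x_0)=nh^\eta/L^{C_2}$ by (15), since $nh^\eta$ is a positive power of $n$.
- The rest number at most $n^{1-c}$, and each contributes $\lesssim h^\eta$.

For large $C_2$ the right side is thus at most $Cnh^\eta|x|^{-\eta}$. Hence $|g(x)|\le C(1+|x|)$, whereas $m(x)=|x|^2$. This proves (33).

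With $\delta_n=f(x_0)/2$, validity requires $h^{2-a(\eta-d)}\gtrsim1$, that is, $a\ge2/(\eta-d)$. ■

**Proof of Theorem 4.** If $\eta<d+4$, the process in (33) has $\|f^{1/2}\Delta\|_p\gtrsim h^{(\eta-d)/2}$, so (12) fails.

Let $\eta\ge d+4$. We have $f^{1/2}\Delta\lesssim h^2$ on the set covered by Theorem 1, and at every other point of $D_n$ where $\Delta\lesssim1$. Since $\operatorname{vol}D_n\lesssim1$, these points contribute $\lesssim h^2$ to the norm. If $\eta\le d+6$ they exhaust $D_n$, and (12) holds.

Let $\eta>d+6$, and split the remaining points into the sets $E(u)\setminus E(2u)$ with $u$ dyadic. By (7), each contributes $\lesssim h^2u^{\nu-d/2-\chi/p}$, and only values $u\lesssim Q$ occur. Therefore

$$\|f^{1/2}\Delta\|_p\lesssim h^2\max\left\{1,\ Q^{\nu-d/2-\chi/p}\right\}.$$

Theorem 2(b) with $u=Q$ gives the lower bound $h^2Q^{\nu-d/2-\chi/p}$. So (12) holds if $\nu-d/2\le\chi/p$, and (13) holds otherwise.

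For finite $p$, the definition of $\chi$ makes $\nu-d/2\le\chi/p$ equivalent to the pair of inequalities

$$2\nu(p-1)\le d(p+2d+2),\qquad2\nu(p-d)\le d(p+4).$$

For $p=\infty$ it fails, since $\nu>d/2$. As $\eta=2\nu+2$, the condition is in both cases $\eta\le\eta_p$. ■
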